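# Short Certificates Are Hard to Find and Hard to Check: Optimal Inapproximability for Halfspaces and Sparse Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Hanneke, Pabbaraju and Saless propose to explain a prediction by a subset of the training data that forces it, even if some labels are corrupted. For linear classifiers in $\mathbb R^d$, linear programming finds a certificate within a factor $d$ of the shortest. It also proves robustness to within a factor $d$ of the true corruption budget. We show that both factors are essentially optimal. For every $\varepsilon>0$, given $d$ training points in $\mathbb R^d$, it is NP-hard to distinguish:

- a shortest certificate of size at most $d^\varepsilon$ from one of size at least $d^{1-\varepsilon}$;
- a test point of Tukey depth at most $d^\varepsilon$ from one of depth at least $(1/2-\varepsilon)d$;
- a best halfspace with error rate at most $d^{-1+\varepsilon}$ from one with error rate at least $1/2-\varepsilon$.

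The last statement places the threshold for efficient proper learning of halfspaces at noise rate $d^{-1+o(1)}$. All three follow from one theorem: over every field, including the reals, the sparsest solution of a linear system in $n$ variables is NP-hard to approximate within $n^{1-\varepsilon}$. The reduction is deterministic and does not use the PCP theorem.

## 1 Introduction

A user who doubts a prediction can be shown the training examples that leave no alternative to it. Blum, Hanneke, Pabbaraju and Saless [BHPS25] make this precise. A subset of the data is a *$b$-robust certificate* for the label $y$ at $x$ if some hypothesis makes at most $b$ mistakes on it, and every such hypothesis predicts $y$ at $x$. Their guiding example is the class of linear classifiers in $\mathbb R^d$, where Carathéodory's theorem gives certificates of size about $d$ when $b=0$.

For such explanations to be useful, the learner must be able to find a short one, and the user must be able to check it. In high dimension, $d$ examples can be far more than a particular prediction needs. Can an algorithm find a much shorter certificate when one exists? If a prediction survives many corruptions, is there a quickly checkable proof of this?

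These questions are forms of two classical optimization problems: finding a sparse solution of a linear system, and finding a halfspace with few mistakes. Their approximability has been studied since the work of Arora, Babai, Stern and Sweedyk [ABSS97] and Amaldi and Kann [AK98]. That work left a gap between subpolynomial hardness and nearly linear approximation factors. We show that the nearly linear factors are the right answer.

### 1.1 Main Contributions

The following results hold for every constant $\varepsilon>0$.

1. **Finding certificates.** The size of the shortest certificate for a halfspace prediction is NP-hard to approximate within $d^{1-\varepsilon}$, even with no corruptions (Theorem 3.2).

2. **Checking certificates.** It is NP-hard to tell whether a prediction can be overturned by $d^\varepsilon$ corruptions or survives the corruption of almost half the data (Theorem 3.3). Unless $\mathrm{NP}=\mathrm{coNP}$, no proof system of any kind certifies robustness within a factor $d^{1-\varepsilon}$ (Corollary 3.4).

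3. **Learning halfspaces.** It is NP-hard to find a halfspace with error below $1/2-\varepsilon$ when one with error $d^{-1+\varepsilon}$ exists (Theorem 3.5). Noise rate $O(\log d/d)$ can be handled in polynomial time.

4. **Sparse solutions.** The sparsest solution of $Ax=c$ is NP-hard to approximate within $n^{1-\varepsilon}$. A single integer system works over all fields at once (Theorem 3.7).

### 1.2 Context and Related Work

The work [BHPS25] characterizes worst-case certificate size and bounds the sample size needed for certification. Exact hardness is known for the Carathéodory number of a point [BH20], for Tukey depth [JP78], and for sparse solutions [Nat95].

The closest approximation results are [ABSS97, AK98]. They give factors $2^{\log^{1-\varepsilon}n}$ for sparse solutions and violated linear constraints, assuming that NP has no quasi-polynomial algorithms. Some polynomial factor would follow from the Projection Games Conjecture [Mos15].

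For proper learning of halfspaces, [GR09, FGKP09] prove that error $\varepsilon$ is NP-hard to distinguish from error $1/2-\varepsilon$. Under stronger assumptions their noise rate is subconstant, but it remains $d^{-o(1)}$. Hardness of improper learning is known under average-case assumptions [Dan16] and is incomparable with our result.

For the related closest vector problem, [DKRS03] prove NP-hardness within $n^{\Omega(1/\log\log n)}$. Small polynomial factors for that problem and for binary nearest codeword were announced in [Ope26], through a direct reduction from 3SAT. That reduction imposes power-sum equations in characteristic two, whereas halfspaces require equations over the reals. Our theorem also has consequences for codes and lattices (Remark 5.1), for which we claim no priority.

Several of our tools are borrowed:

- Signed tables with consistent marginals, and their recursive refinement, come from [ABSS97, DKRS03]. Attaching new instances to the variables of an old one is the amplification method of [ABSS97].
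- Our hash functions are the expanders of [GUV09], whose linear form was noted in [Che10]. Expanders are a standard tool for sparse recovery [BGIKS08].
- Lemma 4.6 adapts the flat extension argument from the theory of moments [CF96].
- Section 6 uses the distance amplification of [ABNNR92] and, as in [GR09, FGKP09], represents an equation by a pair of examples.

The new step is a way to split a table into much narrower ones with no loss in the sparsity bound $K$. Its cost in the number of tables depends only polylogarithmically on $K$. This lets us take $K$ to be an arbitrarily large power of the number of tables.

## 2 Preliminaries

### 2.1 Notation

Logarithms are base two. For a field $\mathbb F$ and a finite set $V$, a *measure* on $V$ is any function $p:V\to\mathbb F$. Its *atoms* are the points where it is nonzero, and its *weight* $|p|$ is the number of atoms. Its image under a map $g$ is
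$$(g_*p)(z)=\sum_{x:\,g(x)=z}p(x).$$
The sets $V$ will be vector spaces over $\mathbb F_2$. The coefficient field $\mathbb F$ is arbitrary and unrelated to $\mathbb F_2$.

We say that it is *NP-hard to distinguish* (i) from (ii) if a deterministic polynomial-time reduction maps satisfiable 3CNF formulas to instances with property (i), and unsatisfiable ones to instances with property (ii).

### 2.2 Formal Setting

For $w\in\mathbb R^d$, let $h_w(x)=+1$ if $\langle w,x\rangle\ge0$, and $h_w(x)=-1$ otherwise. A sample $S$ is a sequence of labeled points with rational coordinates. It is *realizable* if some $h_w$ makes no mistakes on it. It is *strictly realizable* if, in addition, $w$ can be chosen with no sample point on its boundary.

**Definition 2.1 (Depth).** The *depth* of $(x,y)$ in $S$ is the least number of mistakes on $S$ made by a halfspace $h_w$ with $h_w(x)\ne y$.

A realizable sample is a $b$-robust certificate for $(x,y)$ exactly when the depth exceeds $b$. We say *certificate* when $b=0$.

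We use the following hash functions. They are derived from [GUV09] in Appendix A.

**Lemma 2.2 (Linear Hashing).** *Let $w,R,j\ge1$ be integers and let $K\ge2$ be a power of two. There is a list $\mathcal G$ of $D\le(8Rw\log K)^{j+1}$ linear maps $\mathbb F_2^w\to\mathbb F_2^k$, with $2^k\le DK^{1+1/j}$, that can be computed in time $\mathrm{poly}(D)$. Over every field $\mathbb F$ it has the following properties.*

*(a) If $p$ is a measure on $\mathbb F_2^w$ with $|p|\le K$, then $\sum_{G\in\mathcal G}|G_*p|\ge|p|$.*

*(b) If $\mathcal S$ is a set of at most $K$ matrices in $\mathbb F_2^{r\times w}$ with $r\le R$, then every $f:\mathcal S\to\mathbb F$ can be written as*
$$f(Y)=\sum_{G\in\mathcal G}f_G(YG^{\mathsf T})\qquad(Y\in\mathcal S).$$

We call $K$ the *capacity* of the list.

## 3 Limits of Efficient Certification

We start with what linear programming already achieves.

**Example 3.1 (Disjoint Certificates).** Let $S$ be a certificate for $(x,y)$. The convex sets $\{w:h_w(x_i)=y_i\}$, together with $\{w:h_w(x)\ne y\}$, have empty intersection. By Helly's theorem, at most $d+1$ of them already have empty intersection. The last set must be among these, since $S$ is realizable. Hence every inclusion-minimal certificate has at most $d$ points, and we can find one by deleting points one at a time.

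If the depth exceeds $db$, repeating this yields $b+1$ disjoint certificates. As in [BHPS25], their union is $b$-robust. A user can verify this by solving $b+1$ linear programs.

The next results show that neither factor of $d$ can be replaced by $d^{1-\varepsilon}$. Throughout, $\varepsilon\in(0,1/4)$ is an arbitrary constant.

**Theorem 3.2 (Finding Short Certificates).** *Given a strictly realizable sample of $d$ points in $\mathbb R^d$ that is a certificate for $(x,+1)$, it is NP-hard to distinguish:*

*(i) it contains a certificate for $(x,+1)$ of size at most $d^\varepsilon$;*

*(ii) every certificate for $(x,+1)$ that it contains has size at least $d^{1-\varepsilon}$.*

**Theorem 3.3 (Checking Robust Certificates).** *Given a strictly realizable sample of $d$ points in $\mathbb R^d$ and a test point $x$, it is NP-hard to distinguish:*

*(i) $(x,+1)$ has depth at most $d^\varepsilon$;*

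*(ii) $(x,+1)$ has depth at least $(1/2-\varepsilon)d$.*

*The same holds for Tukey depth, the least number of data points in a closed affine halfspace containing the test point.*

**Corollary 3.4 (Arbitrary Proof Systems).** *Suppose a polynomial-time verifier accepts a proof of "the depth exceeds $b$" only when that claim is true. Suppose also that, for realizable samples, a proof of polynomial length exists whenever the depth is at least $d^{1-\varepsilon}(b+1)$. Then $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* Apply Theorem 3.3 with $\varepsilon/2$ and put $b=\lfloor d^{\varepsilon/2}\rfloor$. For large $d$, a proof exists exactly when the formula is unsatisfiable. ∎

**Theorem 3.5 (Learning with Very Little Noise).** *Given $d$ labeled points in $\mathbb R^d$, it is NP-hard to distinguish:*

*(i) some halfspace through the origin makes at most $d^\varepsilon$ mistakes;*

*(ii) every affine halfspace makes at least $(1/2-\varepsilon)d$ mistakes.*

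**Remark 3.6.** The noise rate $d^{-1+\varepsilon}$ has the best possible exponent, unless $\mathrm{NP}=\mathrm{RP}$. At rate $O(\log d/d)$, a random sample of $O(d)$ examples is free of noise with probability $d^{-O(1)}$. Repeated sampling and linear programming then find a halfspace with any desired constant error [KL93].

The three theorems are proved in Section 6. They rest on the following result.

**Theorem 3.7 (Sparse Solutions).** *There is a deterministic polynomial-time algorithm that maps a 3CNF formula to a system $Ax=c$ in $n$ variables, with entries in $\{0,\pm1\}$, such that:*

1. *If the formula is satisfiable, there is a nonnegative integer solution with $\|x\|_1\le n^\varepsilon$.*
2. *If it is unsatisfiable, then over every field, every solution has at least $n^{1-\varepsilon}$ nonzero entries.*
3. *In both cases there is a nonnegative integer solution, and the only nonnegative real solution of $Ax=0$ is zero.*

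## 4 Splitting Tables without Losing Sparsity

Consider one variable for each of the $2^N$ assignments to a formula. Linear equations can easily force these variables to be supported on satisfying assignments. This section replaces that exponentially large table by polynomially many small tables, from which it can be reassembled whenever they are sparse.

Fix a formula with at most $N$ variables and $N$ clauses, each clause on three variables. Let $K$ be a power of two with $N^3\le K\le N^\kappa$, where $\kappa$ is a constant. We assume that $N$ is large in terms of $\kappa$. **All constants in $O(\cdot)$ in this section are independent of $\kappa$.**

Put $k=3\log K$. For $w\le2N$, let $\mathcal G_w$ be the list from Lemma 2.2 with capacity $2K$, $R=2k$ and $j=1$. Its length $D$ is $(wk)^{O(1)}$ and is at most $K/4$. Its outputs therefore have at most $k$ bits, and we pad them to exactly $k$ bits.

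**Definition 4.1 (Table System).** A *table* $\tau$ consists of an $\mathbb F_2$-vector space $V_\tau$ and a set of allowed values in it. Its *width* is $\dim V_\tau$. A *link* between tables $\tau,\tau'$ is a pair of linear maps $\phi:V_\tau\to W$ and $\phi':V_{\tau'}\to W$. A *table system* is a list of tables and links, and its *size* is their total number.

A *solution* assigns to each table a measure $p_\tau$ supported on its allowed values, such that $\phi_*p_\tau=\phi'_*p_{\tau'}$ for every link. Its *weight* is $\sum_\tau|p_\tau|$. It is a *point solution* if every $p_\tau$ is the indicator of one value.

The initial system has a main table on $\mathbb F_2^N$. For each clause $C$ and each $G\in\mathcal G_N$, it also has a *clause table* on $\mathbb F_2^k\times\mathbb F_2^3$. A value of this table is allowed if its last three bits satisfy $C$. It is linked to the main table by the identity and the map $x\mapsto(Gx,x|_C)$. Clause tables are the only tables that will ever have forbidden values.

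**Claim 4.2.** *If the formula is satisfiable, the initial system has a point solution. If the system has a solution of weight at most $K$ in which some clause table is nonzero, the formula is satisfiable.*

*Proof.* The first statement is immediate. For the second, the measure $p$ on the main table must be nonzero. Let $p_C$ be its restriction to the assignments that falsify $C$. The clause tables give $G_*p_C=0$ for all $G$, so $p_C=0$ by Lemma 2.2(a). Thus every atom of $p$ satisfies every clause. ∎

Say that a system $\mathcal T'$ *simulates* $\mathcal T$ if both of the following hold.

- If $\mathcal T$ has a point solution, so does $\mathcal T'$.
- Over every field, each solution of $\mathcal T'$ of weight at most $K$ yields a solution of $\mathcal T$ of weight at most $K$, with the same measures on the clause tables.

This relation is transitive.

**Lemma 4.3 (Short Links).** *A system of width at most $w\le N$ is simulated by one with the same tables and $(wk)^{O(1)}$ times as many links, all mapping into $\mathbb F_2^k$.*

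*Proof.* For a link $(\phi,\phi')$, restrict $W$ to the sum of the two images and embed it in $\mathbb F_2^{2w}$. Replace the link by the links $(G\phi,G\phi')$ for $G\in\mathcal G_{2w}$. In a solution of weight at most $K$, the measure $\phi_*p_\tau-\phi'_*p_{\tau'}$ has at most $2K$ atoms, and its image under every $G$ is zero. By Lemma 2.2(a), it is zero. ∎

Once the links are short, call the maps $\phi:V_\tau\to\mathbb F_2^k$ that occur in them the *views* of $\tau$.

**Definition 4.4 (Replacement).** A *replacement* for a table $\tau$ consists of new tables on spaces $\pi(V_\tau)$, for various linear maps $\pi$, and links among them. We require that for every $x\in V_\tau$, the values $\pi(x)$ form a point solution. We also require that each view $\phi$ factors as $\bar\phi\circ\pi$ through a designated new table.

The replacement is *sound* if every solution $(p_\pi)$ of weight $\omega\le K$ yields a measure $\nu$ on $V_\tau$ with $|\nu|\le\omega$ and $\phi_*\nu=\bar\phi_*p_\pi$ for every view.

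Suppose we substitute sound replacements for any number of non-clause tables, and move the ends of the old links to the designated new tables. The resulting system simulates the old one: give each old table its measure $\nu$.

### 4.1 Halving the Width

The first replacement stores each half of a value together with a hash of the other half.

**Lemma 4.5 (Halving).** *A table of width at most $w\le N$ with $v$ views has a sound replacement of width at most $\lceil w/2\rceil+k$ and size $(v+1)(wk)^{O(1)}$.*

*Proof.* Write a value as $(x_1,x_2)$, where each part has at most $\lceil w/2\rceil$ bits. Write each view as $\phi_1x_1+\phi_2x_2$. Let $\mathcal L_1$ be the hash list for $x_1$. Let $\mathcal L_2$ be the hash list for $x_2$, together with all the maps $\phi_2$.

Create tables for
$$(x_1,Hx_2)\quad(H\in\mathcal L_2)\qquad\text{and}\qquad(Gx_1,x_2)\quad(G\in\mathcal L_1).$$
For every pair $(G,H)$, link the two corresponding tables through $(Gx_1,Hx_2)$. Each view factors through its table $(x_1,\phi_2x_2)$.

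Take a solution of weight $\omega\le K$. Collect the tables of the first kind in a matrix $P$, with rows $x_1$ and columns $(H,z)$. Collect those of the second kind in a matrix $Q$, with rows $(G,y)$ and columns $x_2$. Keep only the nonzero rows of $P$ and the nonzero columns of $Q$. Their index sets $\mathcal S_1$ and $\mathcal S_2$ each have at most $K$ elements.

For $i=1,2$, let $\Phi_i$ be the matrix that sends a measure on $\mathcal S_i$ to its images under all the maps in $\mathcal L_i$. The links say
$$\Phi_1P=Q\Phi_2^{\mathsf T}.$$
By Lemma 2.2(a), $\Phi_1$ has a left inverse $\Lambda$. Put $\nu=\Lambda Q$, regarded as a measure on $\mathcal S_1\times\mathcal S_2$. Then
$$P=\nu\Phi_2^{\mathsf T}.$$
So every table of the first kind is the corresponding image of $\nu$, and all views are correct.

Each row of $\nu$ has at most $K$ atoms. By Lemma 2.2(a), the same row of $P$ has at least as many. Hence $|\nu|\le\omega$. ∎

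### 4.2 Taking the Square Root of the Width

Halving alone takes about $\log N$ rounds and produces $N^{O(\log N)}$ tables. To obtain a polynomial bound, we arrange a value as a square matrix and hash it from both sides.

**Lemma 4.6 (Square Root).** *A table of width at most $w\le N$ with $v$ views has a sound replacement of width at most $4k\lceil\sqrt w\rceil$ and size $(v+1)(wk)^{O(1)}$.*

*Proof.* Put $a=\lceil\sqrt w\rceil$. Add unused coordinates so that a value is a matrix $X\in\mathbb F_2^{a\times a}$. These coordinates can be summed out at the end without increasing the weight.

**Construction.** An *object* is one of the following linear functions of $X$:

- a *horizontal* object: a row $X_i$, or a matrix $GX$ with $G\in\mathcal G_a$;
- a *vertical* object: a matrix $XH^{\mathsf T}$ with $H\in\mathcal G_a$;
- a *partial sum* $\phi_{\le i}(X)=\sum_{t\le i}\phi_t(X_t)$ of a view $\phi(X)=\sum_{t\le a}\phi_t(X_t)$, where $0\le i\le a$.

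Create a table for each ordered quadruple of objects, with repetition allowed, whose partial sums come from at most one view. Its space is the image of the joint linear map.

Link two tables $\pi,\pi'$ whenever together they use partial sums of at most one view. The link consists of the natural maps to
$$\mathbb F_2^{a\times a}/(\ker\pi+\ker\pi').$$
Each view $\phi$ factors through the table consisting of four copies of $\phi_{\le a}$. Every object has at most $ak$ bits, so the width and size are as claimed.

Now fix a solution of weight $\omega\le K$. The links have the following consequence.

$(*)$ *If a function of $X$ factors through two linked tables, then it has the same sum against their two measures.*

Indeed, the function is invariant under both kernels, so it factors through their link.

For functions $f_1,\dots,f_r$ of single objects, with $r\le4$, write $\langle f_1,\dots,f_r\rangle$ for the sum of their product against a table made of those objects. Only one view will be involved at a time. By $(*)$, this bracket is well defined and symmetric, and it is unchanged by inserting the constant function $1$.

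Let $\mathcal U$ be the direct sum, over all horizontal objects, of the spaces of $\mathbb F$-valued functions of that object. Extend the bracket multilinearly to such formal sums.

**Step 1: products reduce to single objects.** We claim that for all $u,u'\in\mathcal U$ there is $u\circ u'\in\mathcal U$ such that
$$\langle u,u',f,g\rangle=\langle u\circ u',f,g\rangle\qquad\text{for all }f,g.\tag{1}$$

By linearity, we may assume that $u$ and $u'$ are functions of single horizontal objects. Stack these two objects into a matrix $Y=MX$ with at most $2k$ rows. Across the atoms of all tables containing both objects, $Y$ takes at most $K$ values. On those values, Lemma 2.2(b) gives
$$uu'=\sum_H\psi_H(YH^{\mathsf T}).$$
Since $YH^{\mathsf T}=M(XH^{\mathsf T})$, the term indexed by $H$ is also a function $\psi'_H$ of the vertical object $XH^{\mathsf T}$. By $(*)$,
$$\langle u,u',f,g\rangle=\sum_H\langle\psi'_H,f,g\rangle.$$

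Likewise, $Z=XH^{\mathsf T}$ takes at most $K$ values across the atoms of the tables containing it. Applying Lemma 2.2(b) to their transposes gives
$$\psi'_H(Z)=\sum_G\psi_{G,H}(GZ)$$
on those values. Now $GZ=(GX)H^{\mathsf T}$ is a function of a horizontal object. A second use of $(*)$ proves (1). None of these choices depends on $f$ or $g$.

**Step 2: a small commutative algebra.** Let
$$\mathcal N=\{u\in\mathcal U:\langle u,u'\rangle=0\text{ for all }u'\in\mathcal U\},\qquad\mathcal A=\mathcal U/\mathcal N.$$
By (1), for $u_1,u_2,u_3\in\mathcal U$,
$$\langle u_1\circ u_2,u_3\rangle=\langle u_1,u_2,u_3\rangle=\langle u_1,u_2\circ u_3\rangle.$$
Thus $\circ$ induces a well-defined, bilinear, commutative product on $\mathcal A$. Its unit is the constant function $1$ of any horizontal object. The product is associative because
$$\langle(u_1\circ u_2)\circ u_3,u_4\rangle=\langle u_1,u_2,u_3,u_4\rangle$$
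is symmetric. We write this product by juxtaposition, and put $\lambda(u)=\langle u,1\rangle$.

Consider the matrix of the bilinear form on $\mathcal U$ in the basis of indicator functions. Its block for objects $O,O'$ is the measure on the table $(O,O',O',O')$. The matrix therefore has at most $\omega$ nonzero entries. Its rank is $\dim\mathcal A$, so $\dim\mathcal A\le\omega$.

**Step 3: the measure.** Let $e_{i,x}\in\mathcal U$ be the indicator of $X_i=x$. In $\mathcal A$, these elements satisfy
$$e_{i,x}^2=e_{i,x},\qquad e_{i,x}e_{i,x'}=0\ \ (x\ne x'),\qquad\sum_xe_{i,x}=1.$$
Each identity follows by taking brackets with an arbitrary element of $\mathcal U$.

For a matrix $X$, put $e_X=\prod_i e_{i,X_i}\in\mathcal A$. These are orthogonal idempotents with sum $1$. The nonzero ones are linearly independent, so there are at most $\omega$ of them. Define
$$\nu(X)=\lambda(e_X).$$
Then $|\nu|\le\omega$.

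**Step 4: the views.** Fix a view $\phi$, and let $I_{i,z}$ be the indicator of $\phi_{\le i}=z$. We prove by induction on $i$ that
$$\langle I_{i,z},u\rangle=\sum_{X:\,\phi_{\le i}(X)=z}\lambda(e_Xu)\qquad\text{for all }u\in\mathcal U.\tag{2}$$
For $i=0$, this follows from $\sum_Xe_X=1$. For $i\ge1$, we use $(*)$ and then (1):
$$\langle I_{i,z},u\rangle=\sum_x\langle I_{i-1,\,z-\phi_i(x)},\,e_{i,x},\,u\rangle=\sum_x\langle I_{i-1,\,z-\phi_i(x)},\,e_{i,x}\circ u\rangle.$$
Apply the induction hypothesis to each term. Since $e_Xe_{i,x}$ equals $e_X$ when $X_i=x$ and equals zero otherwise, this gives (2).

Taking $i=a$ and $u=1$ shows that the table designated for $\phi$ carries the measure $\phi_*\nu$. ∎

### 4.3 The Base System

**Proposition 4.7 (Base System).** *There is an absolute constant $C\ge1$ with the following property. In polynomial time, we can construct a homogeneous linear system $\mathcal B$ with coefficients in $\{0,\pm1\}$ and at most $N^CK^{12}$ variables. One variable is called the mass, and:*

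1. *If the formula is satisfiable, $\mathcal B$ has a $0/1$ solution with mass $1$ and at most $N^C$ nonzero entries.*
2. *If it is unsatisfiable, then over every field, every solution with nonzero mass has more than $K$ nonzero entries.*
3. *A nonnegative real solution with mass zero is identically zero.*

*Proof.* Start with the initial table system, which has size $N^{O(1)}$. In each round, shorten the links and then replace all tables of width greater than $4k$. Clause tables are never replaced. If $w$ is the current width, the round multiplies the size by $(wk)^{O(1)}$.

While $w\ge k^4$, use Lemma 4.6. The new width is at most $8w^{3/4}\le w^{4/5}$. Together, these rounds multiply the size by at most
$$\prod_{i\ge0}N^{O((4/5)^i)}=N^{O(1)}.$$

Then use Lemma 4.5 until the width is at most $4k$. Each of these rounds reduces the width to at most $4w/5$. Together they multiply the size by $k^{O(\log k)}$, which is at most $N$ for large $N$.

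The final system simulates the initial one and has size less than $N^C$, for an absolute constant $C$. Each table has at most $2^{4k}=K^{12}$ values.

Introduce a variable for each allowed value of each table, and one more for the mass. Write out the link equations, and require the entries of every table to sum to the mass. Property 3 is immediate. Properties 1 and 2 follow from simulation and Claim 4.2. ∎

## 5 Reaching the Optimal Gap

The base system has a gap of about $K$, but it has about $K^{12}$ variables. Attaching a new copy to every variable would not improve the exponent. We instead hash the solution at every scale of sparsity, and attach copies to the hash values.

*Proof of Theorem 3.7.* Fix an integer $j\ge28$ with $18/(j+18)\le\varepsilon$. Let $K$ be the least power of four that is at least $N^{(C+2)j}$. By repeating clauses, we may assume that $N$ is large in terms of $j$.

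The system $\mathcal B$ has at most $K^{13}$ variables. Index them by distinct elements of $\mathbb F_2^{13\log K}$, so that a solution $x$ is a measure on this space.

**Outputs.** A *scale* is a power of two $s$ with $K\le s\le K^{13}$. There are at most $13\log K$ scales. For each scale, take the list from Lemma 2.2 with capacity $2s$, $R=1$ and parameter $j$. Each list has length at most $D=(\log K)^{O(j)}$.

The *outputs at scale $s$* are the linear forms $(G_*x)(z)$, over all $G$ in this list and all $z$. Their number is at most
$$D^2(2s)^{1+1/j}\le\frac{s^{1+2/j}}{26\log K}.\tag{3}$$
If $s\le|x|\le2s$, then at least $s$ of them are nonzero, by Lemma 2.2(a).

**Recursion.** For $g\ge K^{-13}$, define a homogeneous system $\mathcal B(g)$ with a mass variable.

- If $g\le1$, it consists of the mass alone.
- If $g>1$, start with a copy of $\mathcal B$ and use its mass. For every output at every scale $s$, add a fresh copy of $\mathcal B(g/s)$, and equate the mass of that copy with the output.

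**Size.** We claim that $\mathcal B(g)$ has at most $(K^{14}g)^{1+2/j}$ variables. This is clear for $g\le1$. For $g>1$, induction and (3) bound the number by
$$K^{13}+\sum_s\frac{s^{1+2/j}}{26\log K}\left(\frac{K^{14}g}{s}\right)^{1+2/j}\le K^{13}+\tfrac12(K^{14}g)^{1+2/j},$$
which proves the claim. In particular, $\mathcal B(K^j)$ has at most $K^{j+17}$ variables.

**Satisfiable formulas.** Take the solution from Proposition 4.7(1). Its outputs are nonnegative integers, and their sum is at most
$$13\log K\cdot D\cdot N^C\le N^{C+1}.$$
In each attached system, use a solution of mass $1$ multiplied by the corresponding output.

By induction, whenever $g\le K^i$, the system $\mathcal B(g)$ has a nonnegative integer solution of mass $1$ and $\ell_1$ norm at most $N^{(C+2)i}$. For $g=K^j$, this norm is at most $K$.

**Unsatisfiable formulas.** We claim that every solution of $\mathcal B(g)$ with nonzero mass has at least $g$ nonzero entries. This is clear for $g\le1$.

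For $g>1$, its restriction $x$ to the first copy of $\mathcal B$ has $|x|>K$. Choose a scale with $s\le|x|\le2s$. At least $s$ of the systems attached at this scale have nonzero mass. By induction, each contributes at least $g/s$ nonzero entries.

**The final system.** Let $\mu$ be the mass of $\mathcal B(K^j)$. Add variables $z_1,z_2,\dots$ until there are exactly $n=K^{j+18}$ variables. This adds at least $K^j$ of them. Impose
$$z_1=z_2=\cdots,\qquad\mu+z_1=1.$$

For a satisfiable formula, set all $z_i=0$ and use the solution above. Its norm is at most $K\le n^\varepsilon$.

For an unsatisfiable formula, every solution has $\mu\ne0$ or $z_1\ne0$. In either case it has at least $K^j\ge n^{1-\varepsilon}$ nonzero entries.

Setting all $z_i=1$ and everything else to zero always gives a solution. Finally, a nonnegative solution of the homogeneous system has $\mu=z_1=0$. It then vanishes entirely, by repeated use of Proposition 4.7(3). ∎

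**Remark 5.1 (Codes and Lattices).** Over a fixed finite field, the solutions form a coset of a linear code. Hence the nearest codeword problem is NP-hard within $n^{1-\varepsilon}$.

The integer solutions form a coset of a lattice. Their least $\ell_p$ norm is either at most $n^\varepsilon$ or at least $n^{(1-\varepsilon)/p}$. Hence, for fixed $1\le p<\infty$, the closest vector problem is NP-hard within $n^{1/p-\varepsilon}$. In both statements we have rescaled $\varepsilon$. For $p=2$, the exponent is optimal unless $\mathrm{NP}=\mathrm{coNP}$ [AR05].

## 6 From Sparse Solutions to Halfspaces

### 6.1 Finding Certificates

*Proof of Theorem 3.2.* Take the system from Theorem 3.7. Remove equations that are dependent over $\mathbb Q$, and add zero equations until there are exactly $d=n$.

Let the sample consist of the columns of $A$, all labeled $+1$, and let the test point be $c$. By property 3 and Gordan's theorem, the sample is strictly realizable.

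By Farkas' lemma, a set of columns certifies $(c,+1)$ exactly when its conic hull contains $c$. So the whole sample is a certificate, and the shortest certificate has the size of the sparsest nonnegative solution. ∎

### 6.2 Checking Certificates and Learning

We first turn "many nonzero entries" into "almost all linear forms are nonzero", in a way that tolerates a small error.

**Lemma 6.1 (Dense Linear Forms).** *Given a formula, we can compute in polynomial time integer vectors $\mu,\ell_1,\dots,\ell_M$ of dimension less than $2M$, and a rational $\eta>0$, with the following properties. We regard the vectors as linear forms.*

1. *If the formula is satisfiable, some $v$ has $\mu(v)=1$ and $\ell_i(v)\ne0$ for at most $M^\varepsilon$ indices $i$.*
2. *If it is unsatisfiable, then for all real $v$ and $t$ with $\mu(v)>0$, at most $\varepsilon M$ indices satisfy*
$$|\ell_i(v)+t|\le\eta\,\mu(v).\tag{4}$$

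*Proof.* Apply Theorem 3.7 with a sufficiently small constant $\theta$ in place of $\varepsilon$. The number $n$ in its proof is a square.

The Margulis–Gabber–Galil graph on $n$ vertices is explicit and $8$-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [HLW06, Theorem 8.2]. A suitable power is a $\Delta$-regular multigraph with $\Delta=n^{O(\theta)}$, whose normalized nontrivial eigenvalues have absolute value at most $n^{-\theta}$. By the expander mixing lemma, for every set of at least $n^{1-\theta}$ vertices, at most $n^{1-\theta}$ vertices have no neighbor in that set.

Let $u(1),\dots,u(\Delta)$ be the neighbors of a vertex $u$. Put $Z=\Delta\lceil n^\theta\rceil$ and $M=nZ$. Define
$$\ell_{u,z}(x)=\sum_{r=1}^{\Delta}x_{u(r)}z^r\qquad(1\le u\le n,\ 1\le z\le Z).$$
Restrict these forms to the space $\{(x,\mu):Ax=\mu c\}$. Express them, and the coordinate $\mu$, in a basis of this space consisting of integer vectors. All entries have polynomially many bits.

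A solution with at most $n^\theta$ nonzero entries makes at most $n^\theta\Delta Z=n^{O(\theta)}$ forms nonzero. This proves property 1 when $\theta$ is small enough.

Now suppose that the formula is unsatisfiable. Whenever $\mu\ne0$, the vector $x$ has at least $n^{1-\theta}$ nonzero entries. For all but $n^{1-\theta}$ vertices $u$, the polynomial $z\mapsto\ell_{u,z}(x)$ is then nonconstant. So the number of forms taking any one value is at most
$$n^{1-\theta}Z+n\Delta\le2n^{-\theta}M\le\varepsilon M.\tag{5}$$

By Cramer's rule, we can choose $\eta>0$ with polynomially many bits so that the following holds. Whenever $(\mu,0)$ lies in the span of some of the vectors $(\ell_i,1)$, it is a combination of them whose coefficients have total absolute value less than $1/\eta$.

Let $I$ be the set of indices satisfying (4). If $(\mu,0)$ were in the span of $\{(\ell_i,1):i\in I\}$, evaluating such a combination at $(v,t)$ would give $\mu(v)<\mu(v)$. Therefore some $(v',t')$ has $\mu(v')=1$ and $\ell_i(v')=-t'$ for all $i\in I$. By (5), $|I|\le\varepsilon M$. ∎

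In both remaining proofs the sample has $d=2M$ points, and we add zero coordinates to reach dimension $d$.

*Proof of Theorem 3.3.* Use the points $(\ell_i,1)$ and $(-\ell_i,1)$, all labeled $+1$. They are strictly realized by $(0,1)$. Let the test point be $(-\eta\mu,1)$.

The halfspace $h_{(v,t)}$ labels the test point negatively exactly when $t<\eta\mu(v)$. It is correct on both points of pair $i$ exactly when $|\ell_i(v)|\le t$.

For a satisfiable formula, take $v$ from Lemma 6.1(1) and $t=\eta/2$. This shows that the depth is at most $M^\varepsilon$.

For an unsatisfiable formula, consider any halfspace that labels the test point negatively. If it is correct on pair $i$, then $\mu(v)>0$ and $|\ell_i(v)|\le\eta\mu(v)$. By Lemma 6.1(2), this holds for at most $\varepsilon M$ pairs. The depth is therefore at least $(1-\varepsilon)M\ge(1/2-\varepsilon)d$.

All points have the same last coordinate before padding, so this depth equals the Tukey depth of $-\eta\mu$ among the points $\pm\ell_i$. ∎

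*Proof of Theorem 3.5.* Use the examples
$$(\ell_i+\eta\mu,\,+1)\qquad\text{and}\qquad(\ell_i-\eta\mu,\,-1).$$

For a satisfiable formula, the vector $v$ from Lemma 6.1(1) is correct on every pair with $\ell_i(v)=0$. It makes at most one mistake on each other pair.

An affine halfspace with normal $v$ and offset $t$ can be correct on both examples of pair $i$ only if $\mu(v)>0$ and (4) holds. For an unsatisfiable formula, it therefore makes at least $(1-\varepsilon)M\ge(1/2-\varepsilon)d$ mistakes. ∎

## 7 Discussion

For linear classifiers, the elementary certificates of Example 3.1 are essentially the best that efficient methods can guarantee. This holds for their length, and also for the amount of robustness they can prove. Corollary 3.4 shows that the second limit remains when the explanation may be any efficiently checkable proof.

The results also bear on the distributional theory of [BHPS25]. Under the uniform distribution on the sample of Theorem 3.3, their certificate coefficient is the depth divided by $d$. It is therefore NP-hard to tell whether this coefficient is at most $d^{-1+\varepsilon}$ or at least $1/2-\varepsilon$. Theorem 3.2 applies to every polynomial-time method of extracting certificates, including reweighting. It does not settle their statistical question of learning an optimal reweighting.

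Our instances are degenerate, and those of Section 6.2 may have exponentially small margins. Theorem 3.5 also concerns only learners that output a halfspace.

**Open Question 7.1.** Does learning halfspaces remain hard at noise rate $d^{-1+\varepsilon}$, under a standard assumption, when the learner may output any efficiently computable classifier?

## References

[ABNNR92] N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Transactions on Information Theory*, 1992.

[ABSS97] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 1997.

[AK98] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.

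[AR05] D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *Journal of the ACM*, 2005.

[BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton Conference*, 2008.

[BH20] S. Bereg and M. Haghpanah. Computing the Carathéodory number of a point. *Canadian Conference on Computational Geometry*, 2020.

[BHPS25] A. Blum, S. Hanneke, C. Pabbaraju and D. Saless. Proofs as explanations: short certificates for reliable predictions. arXiv:2504.08377, 2025.

[CF96] R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 1996.

[Che10] M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[DKRS03] I. Dinur, G. Kindler, R. Raz and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.

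[FGKP09] V. Feldman, P. Gopalan, S. Khot and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 2009.

[GR09] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 2009.

[GUV09] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 2009.

[HLW06] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 2006.

[JP78] D. Johnson and F. Preparata. The densest hemisphere problem. *Theoretical Computer Science*, 1978.

[KL93] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.

[Mos15] D. Moshkovitz. The Projection Games Conjecture and the NP-hardness of ln n-approximating Set-Cover. *Theory of Computing*, 2015.

[Nat95] B. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.

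[Ope26] OpenAI. *Ten Advances in Mathematics and Theoretical Computer Science*, chapter on the closest vector problem, 2026.

[Sho90] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 1990.

## A Supplementary Proofs

### A.1 Proof of Lemma 2.2

We use the following published result.

**Theorem A.1 ([GUV09, Theorem 3.3]).** *Let $E\in\mathbb F_q[T]$ be irreducible of degree $w$, and let $h,m$ be positive integers. For $f\in\mathbb F_q[T]$ of degree less than $w$ and $y\in\mathbb F_q$, put*
$$G_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{i=0}^{m-1}.$$
*Every set $\mathcal S$ of at most $h^m$ such polynomials satisfies*
$$\sum_{y\in\mathbb F_q}|G_y(\mathcal S)|\ge\big(q-(w-1)(h-1)m\big)|\mathcal S|.$$

Let $u$ be the least power of two that is at least $4Rw\log K$. Set
$$h=u^j,\qquad D=q=u^{j+1},\qquad m=\lceil\log K/\log h\rceil.$$
Identify $\mathbb F_2^w$ with the polynomials of degree less than $w$ whose coefficients lie in $\mathbb F_2$.

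Since $h$ and $q$ are powers of two, each $G_y$ is $\mathbb F_2$-linear. Its target space has size $q^m\le qK^{1+1/j}$. The field and the polynomial $E$ can be constructed deterministically in polynomial time, because the characteristic is two [Sho90].

Let $|\mathcal S|\le K$. Say that $G_y$ *isolates* $x\in\mathcal S$ if no other element of $\mathcal S$ has the same image. The map $G_y$ isolates at least $2|G_y(\mathcal S)|-|\mathcal S|$ elements. Also $whm\le q/(4R)$. By Theorem A.1, the number of pairs $(x,y)$ such that $G_y$ isolates $x$ is at least
$$\left(1-\frac1{2R}\right)q|\mathcal S|.\tag{6}$$

**Part (a).** Take $\mathcal S$ to be the support of $p$. Each element isolated by $G_y$ gives its own atom of $(G_y)_*p$, over any field. The quantity in (6) is at least $|\mathcal S|$.

**Part (b).** By (6), every nonempty set of at most $K$ vectors has an element that is isolated by all but a $1/(2R)$ fraction of the maps.

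Given a nonempty set of at most $K$ matrices, choose such an element among their first rows. Among the matrices with that first row, choose such an element among the second rows. Continuing in this way selects a matrix $Y$.

By a union bound, some $G$ isolates all $r\le R$ chosen rows in their respective sets. Any other matrix $Y'$ in the set satisfies $Y'G^{\mathsf T}\ne YG^{\mathsf T}$, as one sees at the first row where $Y'$ and $Y$ differ.

Applying this to supports shows that every nonzero measure on $\mathcal S$ has a nonzero image under some map $Y\mapsto YG^{\mathsf T}$. Thus no nonzero measure annihilates all functions of the form $f_G(YG^{\mathsf T})$. These functions therefore span all functions on $\mathcal S$. ∎
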